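# Efficient Inference Using Inverse Probability Weighting When the Variance Bound Is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** When probability weights accumulate near zero, the semiparametric variance bound for an average potential outcome is infinite, and it cannot rank the confidence intervals proposed for this case. This paper supplies a bound that can. For bounded outcomes, and under the tail conditions of Ma and Wang (2020), we find the shortest expected length that an honest confidence interval can have at a given distribution, including the exact asymptotic constant. The constant is the value of a decision problem for a marked Poisson process. It is approached by intervals that are valid in every sample size and use no knowledge of the distribution. We also give a closed form for the bound. It is exact as the significance level tends to zero, and it holds whenever the variance bound is infinite, without tail conditions. In that regime the bound is approached by a simple interval that passes the weighted residuals through a logarithm and needs neither trimming nor bias correction.

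## 1 Introduction

Under good overlap, the variance bound of Hahn (1998) determines how precisely an average treatment effect can be learned. Under weak overlap that bound can be infinite (Khan and Tamer, 2010). Ma and Wang (2020) show that the Inverse Probability Weighting (IPW) estimator then has a stable, infinitely divisible or Gaussian limit, according to the amount of trimming, and they construct confidence intervals that are valid in each case. Several other valid intervals are now available. What has been missing is a benchmark against which any of them could be called efficient.

In this paper, we derive such a benchmark and show that it can be reached. Call an interval *honest* if it has coverage $1-\alpha$ under every distribution of the covariates and of an outcome in $[0,1]$. Define
$$
\mathsf L_n(P)=\inf\big\{\mathbb E_P|C| : C \text{ is honest}\big\}.
$$
This is the length available to a researcher who must guarantee coverage everywhere but is told that the truth is $P$. Suppose the probability weights have tail index $\gamma_0\in(1,2)$, and the conditional distribution of the outcome tends to $G$ as the weight tends to zero. We prove that
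$$
\mathsf L_n(P)/r_n\to \mathsf W(\alpha,\gamma_0,G), \tag{1}
$$
where $r_n$ is the order of the error of the untrimmed IPW estimator.

Three features of (1) make it an efficiency bound. First, $\mathsf W$ comes from a limit experiment. A Poisson process, formed by the few treated units with the smallest weights, takes the place of the usual Gaussian shift. Second, being told $P$ has no first-order value, since one family of honest intervals approaches $\mathsf W$ at all such $P$. Third, requiring only pointwise coverage does not remove the bound. It can then be beaten by a given margin only on a nowhere dense set of distributions.

We next evaluate the bound. We show that $\mathsf W\sim \mathsf A\,\{\log(1/\alpha)\}^{1-1/\gamma_0}$ as $\alpha\to0$, with an explicit constant $\mathsf A$. This follows from finite-sample inequalities that hold for every distribution of the weights and for arbitrary covariates. The inequalities also identify what replaces the efficient influence function:
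$$
\zeta=c(X)+\frac1b\log\Big(1+b\,\frac{D\{Y-c(X)\}}{e(X)}\Big). \tag{2}
$$
Here $e(X)$ is the probability weight, $b$ is a threshold, and $c$ is the regression function of a least favorable distribution, not that of the true one.

This paper relates to work on inference under weak overlap, including Rothe (2017), Heiler and Kazak (2021), Sasaki and Ura (2022), Ma, Sant'Anna, Sasaki and Ura (2023), and Dorn (2025). Those papers establish the validity of particular intervals. Wang, Agarwal and Dudík (2017), Ma, Zhu, Jiao and Wainwright (2022), and Mou, Ding, Wainwright and Bartlett (2023) study optimal estimation error, but not its exact constant. Armstrong and Kolesár (2018, 2021) obtain sharp bounds for intervals in a different model, which conditions on treatment status, has Gaussian errors, and restricts the regression function. Juditsky and Nemirovski (2009) obtain constants that are sharp as $\alpha\to0$ for the worst case over a convex model, while (1) holds at each distribution.

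Several of our tools are borrowed. The expected length criterion is from Pratt (1961). The use of a non-Gaussian limit experiment follows Le Cam (1986) and Hirano and Porter (2003). The duality behind (2) is a form of that in Honda and Takemura (2010). For the mean of bounded i.i.d. data, relative entropy is known to govern the length of intervals at small $\alpha$ (Deep, Bassamboo and Juneja, 2026; Ming, Ramdas, Shen, Wang and Waudby-Smith, 2026), and Theorem 2 below is the counterpart for unbounded inverse weights. Logarithmic scores appear in Catoni (2012) and Sakhi, Aouali, Alquier and Chopin (2024). Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro (2024) cap the outcome model by a multiple of the probability weight, as we do. The contribution here is the exact bound under weak overlap and its attainment.

Section 2 describes the limit experiment and establishes (1). Section 3 gives the closed form and the interval based on (2). Section 4 concludes. All proofs are in the Supplementary Material that follows the references.

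## 2 Large-Sample Properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$, with $Y\in[0,1]$. Given these, the $D_i$ are independent Bernoulli variables with success probabilities $e_i=e(X_i)>0$. We observe $(X_i,D_i,D_iY_i)$, and the target is $\theta_0=\theta(P)=\mathbb E[Y]$. The function $e(\cdot)$ is known until Section 3.3. Write $G_x$ for the distribution of $Y$ given $X=x$.

Confidence intervals are closed, and may be randomized or empty. An interval $C$ is honest if $Q[\theta(Q)\in C]\ge1-\alpha$ for every distribution $Q$ of $(X,Y)$. Some restriction on the outcome, such as a known range, is unavoidable for honest inference (Bahadur and Savage, 1956).

For distributions on $[0,1]$, $\mu(G)$ and $\sigma^2(G)$ denote the mean and variance. The $L^1$ distance between distribution functions is $d(G,G')$. It equals the Wasserstein distance and metrizes weak convergence.

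### 2.1 Tail Behavior

In this section we take $X=e(X)$. Covariates then enter only through the probability weight, as they do in the IPW estimator. The following conditions are those of Ma and Wang (2020), in the range where the inverse weights have infinite variance.

**Assumption 1. (Regular Variation)** *The function $t\mapsto\mathbb P[e(X)\le t]$ is regularly varying at zero with index $\gamma_0-1$, for some $\gamma_0\in(1,2)$.*

**Assumption 2. (Conditional Distribution of $Y$)** *$G_t$ converges weakly to some $G$ as $t\downarrow0$.*

The assumptions describe where length is evaluated. Coverage never relies on them.

Set $\kappa=1/(\gamma_0-1)>1$ and $\rho=1-1/\gamma_0<1/2$. Let $q$ be the quantile function of $e(X)$, and define
$$
r_n=\inf\{r: n\,r\,q(r)\ge1\}=n^{-\rho+o(1)}.
$$
The fraction $r_n$ of the sample with the smallest weights contains a bounded expected number of treated units. Thus $q(r_n)$ has the order of what Ma and Wang call moderate trimming.

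### 2.2 Limit Experiment

Give a unit the position $v$ if its weight lies at quantile $vr_n$. Treated units then occur at an intensity close to $v^\kappa$. This motivates the following experiment $\mathcal E_K$, defined for each $K>0$.

The unknown parameter is a probability kernel $H=(H_v)_{0<v\le K}$ on $[0,1]$. One observes a Poisson process on $(0,K]\times[0,1]$ with intensity $v^\kappa\,dv\,H_v(dy)$. The target is
$$
\psi(H)=\int_0^K\mu(H_v)\,dv .
$$
Let $W_K(\alpha,H)$ be the infimum of the expected length under $H$, over intervals in $[0,K]$ that cover $\psi$ with probability at least $1-\alpha$ under every kernel. Identifying $G$ with a constant kernel, put
$$
\mathsf W(\alpha,\gamma_0,G)=\sup_{K>0}W_K(\alpha,G).
$$

### 2.3 Efficiency Bound

To reach the bound we estimate $G$ from an independent pilot sample of size $m$, where $m\to\infty$ and $m/n\to0$. The pilot has no first-order cost, because $r_{n+m}/r_n\to1$. Let $\hat G$ be the empirical distribution of the outcomes of the $\lceil\sqrt m\rceil$ treated pilot units with the smallest weights, defined arbitrarily if there are fewer.

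**Algorithm 1. (Efficient Interval)** Fix an integer $k\ge3$ and let $\varepsilon_k=\alpha/(4\log k)$.

**Step 1.** Round each outcome at random to one of its two neighbors in $\mathcal Y=\{0,k^{-2},2k^{-2},\dots,1\}$, preserving its mean. Let $\hat G^{(k)}$ be the rounded version of $\hat G$.

**Step 2.** Relabel the units so that $e_1\le\dots\le e_n$. Let $N=\min\{j:je_j\ge1\}\wedge n$ and $T=\{1,\dots,kN\wedge n\}$.

**Step 3.** Consider randomized rules that map $(D_i,D_iy_i)_{i\in T}$ to an interval $I\subset[0,|T|]$ and satisfy
$$
\mathbb P\Big[\sum_{i\in T}y_i\in I\Big]\ge1-\alpha+2\varepsilon_k\qquad\text{for every fixed }y\in\mathcal Y^T.
$$
Choose one that minimizes expected length when the $y_i$ are independent draws from $\hat G^{(k)}$, and apply it to the data. The endpoints can be taken to be multiples of $k^{-2}$, so this is a finite linear program.

**Step 4.** Report
$$
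C_{n,k}=[0,1]\cap\frac1n\Big(I+\sum_{i\notin T}\frac{D_iY_i}{e_i}+[-s,s]\Big),\qquad s=\varepsilon_k^{-1/2}\Big\{\sqrt n+\Big(\sum_{i\notin T}e_i^{-1}\Big)^{1/2}\Big\}.\qquad\parallel
$$

**Theorem 1. (Efficiency Bound)** *Fix $\alpha\in(0,1)$. The interval $C_{n,k}$ is honest for every $n$ and $k$. If $P$ satisfies Assumptions 1 and 2, then $\mathsf W=\mathsf W(\alpha,\gamma_0,G)$ is positive and finite, and*

*(i) $\mathsf L_n(P)/r_n\to\mathsf W$;*

*(ii) $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E_P|C_{n,k}|/r_n=\mathsf W$.*

Hence $C_{n,k_n}$ attains the bound if $k_n$ grows slowly enough, where the permissible speed may depend on $P$. The algorithm does not estimate $\gamma_0$.

The bound depends on the outcome only through $G$. If $Y$ is independent of further covariates given the weight, those covariates can be simulated, so the bound also applies to intervals that use them. Faster rates are possible if coverage is required only under a smoothness restriction, such as the one behind the bias correction of Ma and Wang.

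Their coverage guarantee is also pointwise, whereas honesty is uniform. The next result shows that this distinction does not drive the bound. Fix a distribution of the weights that satisfies Assumption 1. Let $\mathcal H$ be the set of distributions of $(e(X),Y)$ with this marginal, equipped with the total variation metric. Let $\mathcal H_G$ be the dense subset satisfying Assumption 2 with limit $G$.

**Proposition 1. (Superefficiency)** *Suppose $\liminf_nQ[\theta(Q)\in C_n]\ge1-\alpha$ for each fixed $Q\in\mathcal H$. Then, for every $G$ and $\epsilon>0$, the set*
$$
\Big\{P\in\mathcal H_G:\ \liminf_n\mathbb E_P|C_n|/r_n<\mathsf W(\alpha,\gamma_0,G)-\epsilon\Big\}
$$
*is nowhere dense in $\mathcal H_G$.*

## 3 Efficient Inference in Closed Form

The linear program in Algorithm 1 is very large, and its role is to prove that the bound is sharp. We now give a formula for the bound and an interval that is easy to compute. Covariates are arbitrary in this section, except in Proposition 2.

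### 3.1 Finite-Sample Bounds

Let $h(x)=x-\log(1+x)$, with $h(-1)=\infty$. For $u>0$ and $0\le c\le u\wedge1$, define
$$
\ell_G(u,c)=u\int h\Big(\frac{y-c}{u}\Big)G(dy),\qquad \Psi_G(u)=\min_c\ell_G(u,c).
$$
The conditional mean of the score (2) is $\mu(G_X)-\ell_{G_X}(e(X)/b,c(X))$. So $\Psi$ is the smallest downward bias that such a score can have. Put
$$
\omega^-(\eta)=\inf_{b>0}\Big\{\frac\eta b+\mathbb E\,\Psi_{G_X}\Big(\frac{e(X)}b\Big)\Big\}.
$$
Let $\omega^+$ be the same quantity for the outcome $1-Y$, and let $\omega=\omega^-+\omega^+$.

As $u\to\infty$, $u\Psi_G(u)\to\sigma^2(G)/2$. Units with large weights therefore contribute through $\sigma^2(G_X)/e(X)$, as in Hahn's bound. As $u\to0$, $\Psi_G(u)\to\mu(G)$. Units with tiny weights therefore contribute their worst-case bias, as in the bounds of Manski (1990). The function $\Psi$ joins the two regimes, and $\omega$ is always finite.

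Below, $\mathrm{kl}(\beta,\alpha)$ is the relative entropy between Bernoulli distributions with means $\beta$ and $\alpha$.

**Theorem 2. (Bounds for Every Distribution)** *Let $L=\log(1/\alpha)$ and $\eta=\log(6/\alpha)/n$. For every $P$, $n$ and $\alpha\in(0,1)$,*
$$
\max\Big\{\int_\alpha^1\omega\Big(\frac{\mathrm{kl}(\beta,\alpha)}n\Big)d\beta,\ \ (1-\epsilon_\alpha)\,\omega\Big(\frac Ln\Big)\Big\}\ \le\ \mathsf L_n(P)\ \le\ \omega(\eta)+2\sqrt\eta ,
$$
*where $\epsilon_\alpha$ depends only on $\alpha$ and is $O(L^{-1/3}\log L)$ as $\alpha\to0$. If $\mathbb E[\sigma^2(G_X)/e(X)]=\infty$, $\alpha=\alpha_n\to0$ and $L/n\to0$, then*
$$
\mathsf L_n(P)/\omega(L/n)\to1 .
$$

The moment condition says exactly that the variance bound is infinite. The level $\alpha_n$ may tend to zero arbitrarily slowly.

Under regular variation the formula simplifies. Define
$$
\mathsf A^-=\frac1\rho\Big\{(\gamma_0-1)^2\int_0^\infty\Psi_G(u)\,u^{\gamma_0-2}\,du\Big\}^{1/\gamma_0}.
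$$
Let $\mathsf A^+$ be the same quantity for the outcome $1-Y$, and let $\mathsf A=\mathsf A^-+\mathsf A^+$.

**Proposition 2. (The Constant)** *In the setting of Theorem 1, $0<\mathsf A<\infty$ and*
$$
\mathsf A\int_\alpha^1\mathrm{kl}(\beta,\alpha)^\rho\,d\beta\ \le\ \mathsf W\ \le\ \mathsf A\,\{\log(6/\alpha)\}^\rho,\qquad
\lim_{\alpha\to0}\frac{\mathsf W}{\{\log(1/\alpha)\}^{\rho}}=\mathsf A .
$$
*If $G$ is Bernoulli with mean $p$, then*
$$
\mathsf A^-=\rho^{-\rho}\Big\{\int_0^p\Big(\frac{s(1-s)}{p-s}\Big)^{\gamma_0-1}ds\Big\}^{1/\gamma_0}.
$$

Unlike the variance bound, $\mathsf A$ depends on the whole distribution $G$. It is positive even when $G$ is a point mass. At $\alpha=0.05$ and $\gamma_0=3/2$, the two explicit bounds on $\mathsf W$ differ by a factor of about two.

**Remark 1. (Self-Normalized Intervals)** Suppose $\mu(G)>0$. Without trimming, the limiting length of the Ma–Wang interval is proportional to the distance between two quantiles of the distribution of Logan, Mallows, Rice and Shepp (1973). That distribution has tails of Gaussian type (Shao, 1997), so the distance grows like $\{\log(1/\alpha)\}^{1/2}$. The bound grows with the smaller exponent $\rho$. At small levels, the efficient interval thus has both a stronger coverage guarantee and a smaller order of length. $\parallel$

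### 3.2 Threshold Selection and Inference

Let $\hat G_x$ be any estimate of $G_x$ from the pilot sample. Write $w(u)=\min\{1,1/u\}$.

**Algorithm 2. (Logarithmic Weighting)** Fix $\delta\in(0,1)$ and let $\eta=\log(6/\alpha)/n$.

**Step 1.** For each $b>0$, let $c_i(b)$ minimize $\ell_{\hat G_{X_i}}(e_i/b,c)$ over $0\le c\le\min\{1,(1-\delta)e_i/b\}$.

**Step 2.** Let $\hat b$ minimize, over $0<b\le\sqrt\eta$,
$$
\hat M(b)=\frac\eta b+\frac1n\sum_{i=1}^n\Big\{\ell_{\hat G_{X_i}}\big(e_i/b,c_i(b)\big)+\delta\,w(e_i/b)\Big\}.
$$

**Step 3.** Compute the scores $\zeta_i$ in (2) from $\hat b$ and $c_i(\hat b)$. The lower endpoint is
$$
\underline\theta=\frac1n\sum_{i=1}^n\zeta_i-\frac{\log(4/\alpha)}{n\hat b}-\sqrt{\eta/2}. \tag{3}
$$

**Step 4.** Repeat for the outcome $1-Y$, and subtract the result from one to obtain the upper endpoint. Let $\hat C_n$ be the resulting interval, intersected with $[0,1]$. $\parallel$

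**Assumption 3. (Outcome Model)** *There is $\underline\sigma>0$ such that $\sigma^2(G_x)\ge\underline\sigma^2$ whenever $e(x)$ is small enough. For every $\epsilon>0$ there is $t>0$ such that*
$$
\mathbb P\Big[\sup_{x:\,e(x)\le t}d(\hat G_x,G_x)>\epsilon\Big]\to0 .
$$

No rate of convergence is required. When $X=e(X)$ takes arbitrarily small values and Assumption 2 holds with a nondegenerate $G$, the estimate $\hat G_x=\hat G$ of Section 2.3 qualifies.

**Theorem 3. (Efficiency of Logarithmic Weighting)** *The interval $\hat C_n$ is honest for every $n$, $\alpha$, $\delta$ and $\hat G_x$. If Assumption 3 holds, $\mathbb E[1/e(X)]=\infty$ and $\eta\to0$, then*
$$
\limsup_{n\to\infty}\frac{\mathbb E_P|\hat C_n|}{\omega(\eta)}\le1+\frac{12\,\delta}{\underline\sigma^2}.
$$
*If also $\alpha\to0$, the same inequality holds with $\mathsf L_n(P)$ in the denominator.*

Since $\delta$ is arbitrary, the interval comes as close to the bound as desired at small levels, without regular variation. At a fixed level, Theorem 2 and the concavity of $\omega$ show that it is within a constant factor of the bound. A poor outcome model lengthens the interval but does not affect its coverage.

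### 3.3 Estimated Probability Weights

Let $\hat e(\cdot)$ be estimated from the pilot sample. For constants $\tau_n\to0$, let
$$
p_n=\mathbb P\big[\max_{i\le n}|e(X_i)/\hat e(X_i)-1|>\tau_n\big].
$$

**Proposition 3. (Estimated Probability Weights)** *Run Algorithm 2 with $\hat e$, and move each endpoint outward by $\tau_n$. The coverage probability is at least $1-\alpha-p_n$. The length conclusions of Theorem 3 continue to hold if $\tau_n+p_n=o(\omega(\eta))$.*

In a Logit model with coefficient $\pi_0$, $|\log\{e(X)/\hat e(X)\}|\le|X|\,|\hat\pi-\pi_0|$. With sub-exponential covariates and $m=n/\log n$, the relevant $\tau_n$ is therefore $n^{-1/2}$ up to logarithmic factors, which is negligible relative to $r_n$.

## 4 Conclusion

An infinite variance bound does not prevent a theory of efficient inference. Under weak overlap, the shortest expected length of an honest interval has an exact limit at each distribution, and it can be approached without knowing that distribution. At small significance levels the limit has a closed form, and logarithmic weighting approaches it.

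Some questions remain. We have no closed form for $\mathsf W$ at a fixed level, and the interval that is efficient at a fixed level is not practical to compute. The fixed-level theorem treats known weights and intervals that use covariates only through them. All results concern a single bounded potential outcome.

## Supplementary Material

We prove Theorem 2 before Theorem 1, because it is used to show that $\mathsf W$ is finite.

### A.1 Auxiliary Lemmas

Under Assumption 1, $q$ is regularly varying at zero with index $\kappa$. Put $q_n(v)=nr_nq(vr_n)$. The uniform convergence theorem and Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5) give, for every $K>0$,
$$
\sup_{0<v\le K}|q_n(v)-v^\kappa|\to0,\qquad \int_K^{1/r_n}\frac{dv}{q_n(v)}\to\frac{K^{1-\kappa}}{\kappa-1}. \tag{A1}
$$

**Lemma A1. (Properties of $\Psi$)** *For every distribution $G$ on $[0,1]$ and every $u>0$:*

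*(a) $\Psi_G(u)=\max_H\{\mu(G)-\mu(H)-u\,\mathrm{KL}(G\|H)\}$, where $H$ ranges over distributions on $[0,1]$, and a maximizer can be chosen measurably in $(G,u)$. In particular, $\Psi_G$ is convex and nonincreasing.*

*(b) $\sigma^2(G)\,w(u)/4\le\Psi_G(u)\le\ell_G(u,0)\le w(u)$.*

*(c) Let $\delta\in(0,1)$. If $0\le c\le\min\{1,(1-\delta)u\}$, then $|\ell_G(u,c)-\ell_{G'}(u,c)|\le w(u)\,d(G,G')/\delta$. The minimum of $\ell_G(u,c)$ over such $c$ is at most $\Psi_G(u)+\delta w(u)$.*

*Proof.* (a) Let $R(y)=1+(y-c)/u\ge0$, so that $\ell_G(u,c)=\mu(G)-c-u\int\log R\,dG$. By Jensen's inequality, for every $H$,
$$
\int\log R\,dG\le\mathrm{KL}(G\|H)+\log\int R\,dH\le\mathrm{KL}(G\|H)+\frac{\mu(H)-c}u .
$$
Hence $\ell_G(u,c)\ge\mu(G)-\mu(H)-u\,\mathrm{KL}(G\|H)$.

For equality, let $c$ be the minimizer. It is unique by strict convexity, and hence measurable. The derivative of $\ell_G$ in $c$ is $\int R^{-1}dG-1$. This is nonpositive at $c=0$, and nonnegative at $c=1$ when $u>1$. So at the minimizer $\int R^{-1}dG\le1$, with equality unless $c=u$. If $c=u$, then $R(0)=0$ and $G(\{0\})=0$.

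Take $H=R^{-1}G+(1-\int R^{-1}dG)\,\delta_0$, where $\delta_0$ is the point mass at zero. Then $\int R\,dH=1$, which means $\mu(H)=c$. Also $\mathrm{KL}(G\|H)=\int\log R\,dG$. This gives equality.

(b) The inequality $h(x)\ge x^2/\{2(1+|x|)\}$ gives $\ell_G(u,c)\ge\sigma^2(G)/\{2(1+u)\}\ge\sigma^2(G)w(u)/4$. For the upper bound, use $h(x)\le\min\{x,x^2/2\}$ for $x\ge0$.

(c) The derivative of $y\mapsto u\,h((y-c)/u)$ is $(y-c)/(u+y-c)$. Its absolute value is at most $w(u)$ for $y\ge c$, and at most $c/(u-c)\le w(u)/\delta$ for $y<c$. This proves the first claim. If $c^*$ attains $\Psi_G(u)$, convexity gives $\ell_G(u,(1-\delta)c^*)\le(1-\delta)\Psi_G(u)+\delta\,\ell_G(u,0)$. This proves the second. ∎

Let $Q$ have the same covariate distribution as $P$, with outcome kernel $H_x$. The relative entropy between the distributions of one observation is then $\mathrm{KL}(P\|Q)=\mathbb E[e(X)\,\mathrm{KL}(G_X\|H_X)]$.

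**Lemma A2. (Duality)** *For $\eta>0$, $\omega^-(\eta)=\sup\{\theta(P)-\theta(Q):\mathrm{KL}(P\|Q)\le\eta\}$, where the supremum is over such $Q$.*

*Proof.* Call the right side $\tilde\omega(\eta)$. It is bounded and nondecreasing. It is concave because $\theta$ is linear and $\mathrm{KL}$ is convex in $Q$. Applying Lemma A1(a) at each $x$ gives
$$
\sup_{\eta\ge0}\{\tilde\omega(\eta)-\eta/b\}=\mathbb E\,\Psi_{G_X}(e(X)/b).
$$
At each $\eta>0$, a finite nondecreasing concave function equals the infimum of its affine majorants with positive slope. ∎

**Lemma A3. (Logarithmic Scores)** *Let $b>0$ and $c_i\in[0,\min\{1,e_i/b\}]$ depend only on $X_1,\dots,X_n$ and the pilot sample. Define $\underline\theta$ by (2) and (3) with these values, where $\eta=\log(6/\alpha)/n$. Under every $P$, $\mathbb P[\underline\theta>\theta_0]\le\alpha/2$ and*
$$
\mathbb E(\theta_0-\underline\theta)_+\le\mathbb E\Big[\frac\eta b+\frac1n\sum_{i=1}^n\ell_{G_{X_i}}(e_i/b,c_i)\Big]+\sqrt\eta .
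$$

*Proof.* Condition on the covariates and the pilot. Let $\mu_i=\mu(G_{X_i})$, with average $\bar\mu$. Then
$$
\mathbb E\exp(b\zeta_i)=\exp(bc_i)\{1+b(\mu_i-c_i)\}\le\exp(b\mu_i).
$$
Put $Z=n^{-1}\sum_i\zeta_i-\log(4/\alpha)/(nb)$. Markov's inequality gives $\mathbb P[Z-\bar\mu>x]\le(\alpha/4)\exp(-nbx)$ for $x\ge0$. Hence $\mathbb E(Z-\bar\mu)_+\le\alpha/(4nb)$. Since $\log(4/\alpha)+\alpha/4\le n\eta$,
$$
\mathbb E(\bar\mu-Z)_+=\mathbb E[\bar\mu-Z]+\mathbb E(Z-\bar\mu)_+\le\frac1n\sum_i\ell_{G_{X_i}}(e_i/b,c_i)+\frac\eta b .
$$
Unconditionally, Hoeffding's inequality gives $\mathbb P[\bar\mu-\theta_0>\sqrt{\eta/2}]\le\alpha/6$. Also $\mathbb E(\theta_0-\bar\mu)_+\le1/(4\sqrt n)$. Both claims follow, because $\sqrt{\eta/2}+1/(4\sqrt n)\le\sqrt\eta$. ∎

**Lemma A4. (Asymptotics of $\omega$)** *In the setting of Theorem 1, $0<\mathsf A<\infty$, and $\omega(x/n)/r_n\to\mathsf A\,x^\rho$ for every $x>0$.*

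*Proof.* Finiteness follows from $\Psi\le w$. Taking $H=(G+\delta_0)/2$ in Lemma A1(a) gives $\Psi_G(u)\ge\mu(G)/2-u\log2$. So $\mathsf A^->0$ if $\mu(G)>0$, and likewise $\mathsf A^+>0$ if $\mu(G)<1$.

Substituting $b=\lambda/(nr_n)$,
$$
\frac{\omega^-(x/n)}{r_n}=\inf_{\lambda>0}\Big\{\frac x\lambda+\int_0^{1/r_n}\Psi_{G_{q(vr_n)}}\Big(\frac{q_n(v)}\lambda\Big)dv\Big\}.
$$
By Lemma A1(c), $|\Psi_G(u)-\Psi_{G'}(u)|\le\delta+d(G,G')/\delta$ for all $\delta\in(0,1)$. Together with convexity in $u$, this shows that $\Psi$ is jointly continuous. By (A1) and $\Psi\le w$, the integral converges to
$$
\int_0^\infty\Psi_G(v^\kappa/\lambda)\,dv=J\lambda^{\gamma_0-1},\qquad J=(\gamma_0-1)\int_0^\infty\Psi_G(u)u^{\gamma_0-2}du .
$$
The expression in braces is convex in $1/\lambda$. If $J>0$, its limit diverges at both ends, so the infima converge. If $J=0$, the infima tend to zero. Finally,
$$
\inf_\lambda\{x/\lambda+J\lambda^{\gamma_0-1}\}=\rho^{-1}\{(\gamma_0-1)J\}^{1/\gamma_0}x^\rho=\mathsf A^-x^\rho .
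$$
The same argument applies to $\omega^+$. ∎

**Lemma A5. (Continuity in the Limit Experiment)** *The function $W_K(\alpha,H)$ is convex and continuous in $\alpha\in(0,1)$. Suppose that $Y\sim H_v$ and $Y'\sim H'_v$ can be coupled, measurably in $v$, so that $\mathbb P[|Y-Y'|>\delta]\le p$ for every $v$. Then*
$$
W_K(\alpha,H')\le W_K(\alpha,H)+2K\delta+K^{2+\kappa}p .
$$

*Proof.* Convexity follows by randomizing between two intervals. Since $W_K\le K$, it implies continuity.

Let $I$ have coverage $1-\alpha$ in $\mathcal E_K$. For each observed point $(v,y')$, draw $y$ from a version of the conditional distribution of $Y$ given $Y'=y'$. Replace $y'$ by $y$ if $|y-y'|\le\delta$, and keep $y'$ otherwise.

Under any kernel, the modified data follow $\mathcal E_K$ with a kernel whose target differs by at most $K\delta$. So applying $I$ to the modified data, and widening it by $K\delta$ on each side within $[0,K]$, preserves coverage. Under $H'$, the modified data can be coupled to agree with data generated under $H$, except with probability at most $pK^{1+\kappa}$. Lengths are at most $K$, and the inequality follows. ∎

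### A.2 Proof of Theorem 2

*Upper bound.* Apply Lemma A3 with a fixed $b$ and with $c_i$ attaining $\Psi_{G_{X_i}}(e_i/b)$. Do the same for $1-Y$. The resulting interval is honest. Taking the infimum over the two thresholds gives $\mathsf L_n(P)\le\omega(\eta)+2\sqrt\eta$.

*First lower bound.* Let $C$ be honest. By Fubini's theorem, $\mathbb E_P|C|=\int P[\vartheta\in C]\,d\vartheta$. We bound the part of this integral below $\theta_0$. The other part is symmetric.

Let $\beta\in(\alpha,1)$ and $0<x<\omega^-(\mathrm{kl}(\beta,\alpha)/n)$. By Lemma A2, and by mixing with $P$, there is $Q$ with $\theta(Q)=\theta_0-x$ and $n\,\mathrm{KL}(P\|Q)\le\mathrm{kl}(\beta,\alpha)$. Since $Q[\theta_0-x\notin C]\le\alpha$, the data processing inequality gives $P[\theta_0-x\notin C]\le\beta$.

Thus $P[\theta_0-x\in C]$ is at least the Lebesgue measure of $\{\beta\in(\alpha,1):x<\omega^-(\mathrm{kl}(\beta,\alpha)/n)\}$. Integrating over $x$ gives the bound.

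*Second lower bound.* Let $\epsilon\in(0,1)$ and $0<x<(1-\epsilon)\,\omega^-(L/n)$. Take a distribution supplied by Lemma A2 and mix it with $P$, giving $P$ weight at least $\epsilon$. This produces $Q$ with
$$
\theta(Q)=\theta_0-x,\qquad n\,\mathrm{KL}(P\|Q)\le(1-\epsilon)L,\qquad \Lambda\le\log(1/\epsilon),
$$
where $\Lambda$ is the log likelihood ratio of $P$ to $Q$ for one observation.

For all real $z$, $z^2\le2(1+z_+)\{z+\exp(-z)-1\}$. Since $\mathbb E_P\exp(-\Lambda)\le1$, it follows that $n\,\mathbb E_P\Lambda^2\le2\{1+\log(1/\epsilon)\}L$. Now split according to whether $\sum_i\Lambda_i\le(1-\epsilon/2)L$. A change of measure on that event, and Chebyshev's inequality on its complement, give
$$
P[\theta_0-x\notin C]\le\exp(-\epsilon L/2)+\frac{8\{1+\log(1/\epsilon)\}}{\epsilon^2L}.
$$
Integrate over $x$. For $L>1$ take $\epsilon=L^{-1/3}$, and for $L\le 1$ set $\epsilon_\alpha=1$.

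*Last claim.* Fix $M>0$. If $b\le\sqrt\eta/M$, then $\eta/b\ge M\sqrt\eta$. Otherwise Lemma A1(b) gives
$$
\eta^{-1/2}\,\mathbb E\,\Psi_{G_X}\Big(\frac{e(X)}b\Big)\ge\frac14\,\mathbb E\Big[\sigma^2(G_X)\min\Big\{\eta^{-1/2},\frac1{Me(X)}\Big\}\Big].
$$
The right side diverges as $\eta\to0$, by monotone convergence. Hence
$$
\sqrt\eta=o(\omega^\pm(\eta)). \tag{A2}
$$
Concavity gives $1\le\omega(\eta)/\omega(L/n)\le\log(6/\alpha)/L\to1$. The upper bound and the second lower bound are therefore asymptotically equal. ∎

### A.3 Proof of Theorem 1

*Step 1: honesty.* Imagine that unobserved outcomes are rounded too. This leaves $\theta_0$ unchanged. Condition on the weights, the rounded outcomes and the pilot.

The interval $I$ misses $\sum_{i\in T}Y_i$ with probability at most $\alpha-2\varepsilon_k$. The sum $\sum_{i\notin T}(D_i/e_i-1)Y_i$ has mean zero and variance at most $\sum_{i\notin T}e_i^{-1}$. Unconditionally, $\sum_i(Y_i-\theta_0)$ has variance at most $n$. Two applications of Chebyshev's inequality show that $C_{n,k}$ is honest.

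*Step 2: lower bound.* Let $C_n$ be honest, and fix $K$. On an enlarged probability space write $e(X)=q(U)$, where $U$ is uniform and independent of $(D,Y)$ given $e(X)$. Put $V=U/r_n$.

For a kernel $H$, let $P_{n,H}$ agree with $P$, except that $Y$ is drawn from $H_V$ when $V\le K$. Treatment remains independent of $(V,Y)$ given the weight, so $P_{n,H}$ belongs to the model. Moreover,
$$
\theta(P_{n,H})=t_n+r_n\psi(H),\qquad t_n=\mathbb E_P[Y\mathbf 1_{V>K}].
$$
The kernel $H^{(n)}_v=G_{q(vr_n)}$ gives back $P$.

Consider the points $(V_i,Y_i)$ with $D_i=1$ and $V_i\le K$. They form a binomial point process with mean measure $q_n(v)\,dv\,H_v(dy)$. Its total variation distance from the observation in $\mathcal E_K$ is at most
$$
\Delta_n=\frac1n\Big(\int_0^Kq_n(v)\,dv\Big)^2+\int_0^K|q_n(v)-v^\kappa|\,dv .
$$
This bound does not depend on $H$, and it tends to zero by (A1).

Given these points, the remaining observations are independent draws from a distribution that does not involve $H$, because untreated units reveal no outcome. We can therefore complete an observation from $\mathcal E_K$, by simulation and a random ordering, to a sample within distance $\Delta_n$ of a sample from $P_{n,H}$.

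Apply $C_n$ to the completed sample and report $[0,K]\cap(C_n-t_n)/r_n$. This interval has coverage at least $1-\alpha-\Delta_n$ under every $H$. Hence, for any $\alpha'\in(\alpha,1)$ and all large $n$,
$$
W_K(\alpha',H^{(n)})\le\mathbb E_P|C_n|/r_n+K\Delta_n .
$$
By Assumption 2, $\sup_{v\le K}d(H_v^{(n)},G)\to0$. Quantile couplings, Markov's inequality and Lemma A5 give $W_K(\alpha',G)\le W_K(\alpha',H^{(n)})+o(1)$. Letting $n\to\infty$, then $\alpha'\downarrow\alpha$, and taking the supremum over $K$, we obtain
$$
\liminf_n\mathbb E_P|C_n|/r_n\ge\mathsf W(\alpha,\gamma_0,G). \tag{A3}
$$

Combine (A3) with the upper bound of Theorem 2, Lemma A4 and $n^{-1/2}=o(r_n)$. This gives
$$
\mathsf W\le\mathsf A\{\log(6/\alpha)\}^\rho. \tag{A4}
$$
So $\mathsf W$ is finite. As a supremum of convex functions it is convex in $\alpha$, and hence continuous on $(0,1)$.

*Step 3: the pilot and the ordered weights.* For each $t>0$, $\mathbb P[D=1,e(X)\le t]>0$. So with probability tending to one, all selected pilot units have weights at most $t$. Given the pilot weights and treatments, their outcomes are independent, and their empirical distribution function has variance at most $1/(4\sqrt m)$ at each point. Assumption 2 therefore gives $d(\hat G,G)\to0$ in probability.

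Write the ordered weights as $e_j=q(U_{(j)})$. Let $\Omega_n$ be the event that $|nU_{(j)}/j-1|\le1/\log n$ for all $j\ge nr_n/\log n$. Chernoff's bound for binomial variables gives, for some $a>0$,
$$
\mathbb P[\Omega_n^c]\le2n\exp(-a\,nr_n/\log^3n)=o(r_n).
$$
Since $|C_{n,k}|\le1$, we may work on $\Omega_n$. For fixed $k$, and uniformly on that event, (A1) yields $N/(nr_n)\to1$ and
$$
\Delta_n':=\sum_{i\in T}e_i^2+\int_0^k\big|Ne_{\lceil vN\rceil}-v^\kappa\big|\,dv\to0,\qquad
\frac1{N^2}\sum_{i\notin T}\frac1{e_i}\le\frac{k^{1-\kappa}}{\kappa-1}+o(1).
$$
In particular, $\sum_{i\in T}e_i$ is bounded.

*Step 4: attainment.* Let $G^{(k)}$ be the rounded version of $G$. Choose an interval $I^*$ in $\mathcal E_k$ with coverage $1-\alpha+3\varepsilon_k$ whose expected length under $G^{(k)}$ is within $1/k$ of the infimum. By Lemma A5 with $\delta=k^{-2}$ and $p=0$, that length is at most
$$
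\mathsf W(\alpha-3\varepsilon_k,\gamma_0,G)+3/k .
$$

Define a rule for Step 3 of Algorithm 1 as follows. Place each treated unit $i\in T$ uniformly in $((i-1)/N,i/N]$, attach its outcome, and report $NI^*$. For fixed $y$, the resulting point pattern is within total variation distance $\Delta_n'$ of the observation in $\mathcal E_k$ under the kernel that puts all mass at $y_{\lceil vN\rceil}$. The target of this kernel is $\sum_{i\in T}y_i/N$. So the rule is feasible once $\Delta_n'\le\varepsilon_k$. If the $y_i$ are independent draws from $G^{(k)}$, the pattern is within $\Delta_n'$ of the observation under the constant kernel $G^{(k)}$.

Rounding probabilities are continuous functions of the outcome. Hence $\hat G^{(k)}$, and the rounded versions of $G_{e_i}$ for $i\in T$, converge to $G^{(k)}$ in total variation, uniformly in $i$ and in probability. Because $\sum_{i\in T}e_i$ is bounded, switching among these outcome distributions changes the distribution of $(D_i,D_iy_i)_{i\in T}$ by $o_p(1)$ in total variation. It thus changes the expected length of every rule by at most $kN\cdot o_p(1)$.

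It follows that the rule selected by the algorithm has conditional expected length at most
$$
N\{\mathsf W(\alpha-3\varepsilon_k,\gamma_0,G)+3/k+o_p(1)\},
$$
and never more than $kN$. By bounded convergence,
$$
\limsup_n\frac{\mathbb E_P|C_{n,k}|}{r_n}\le\mathsf W(\alpha-3\varepsilon_k,\gamma_0,G)+\frac3k+2\sqrt{\frac{k^{1-\kappa}}{(\kappa-1)\varepsilon_k}} .
$$
The right side tends to $\mathsf W$ as $k\to\infty$, because $\kappa>1$. Together with (A3) at sample size $n+m$, this proves (ii).

Running the algorithm with $G$ in place of $\hat G$ requires no pilot, and gives the upper bound in (i). The lower bound in (i) is (A3). Positivity of $\mathsf W$ follows from the next proof. ∎

### A.4 Proof of Proposition 2

The upper bound is (A4). Divide the two lower bounds of Theorem 2 by $r_n$. Theorem 1(i), Lemma A4 and Fatou's lemma give
$$
\mathsf W\ge\mathsf A\int_\alpha^1\mathrm{kl}(\beta,\alpha)^\rho\,d\beta>0,\qquad
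\mathsf W\ge(1-\epsilon_\alpha)\,\mathsf A\,\{\log(1/\alpha)\}^\rho .
$$
The limit as $\alpha\to0$ follows.

For Bernoulli $G$, the maximizer in Lemma A1(a) is Bernoulli. Let $g(s)=(p-s)/\{s(1-s)\}$, which is decreasing on $(0,p)$. Since $\mathrm{kl}(p,c)=\int_c^pg(s)\,ds$,
$$
\Psi_G(u)=\max_{c\le p}\int_c^p\{1-ug(s)\}\,ds=\int_0^p\{1-ug(s)\}_+\,ds .
$$
The formula follows from $\int_0^\infty(1-ug)_+u^{\gamma_0-2}du=g^{1-\gamma_0}/\{\gamma_0(\gamma_0-1)\}$. ∎

### A.5 Proof of Proposition 1

By continuity, choose $\alpha'>\alpha$ with $\mathsf W(\alpha',\gamma_0,G)>\mathsf W(\alpha,\gamma_0,G)-\epsilon$. Let $\mathcal H_j$ be the set of $Q\in\mathcal H$ such that $Q[\theta(Q)\in C_n]\ge1-\alpha'$ for all $n\ge j$.

The intervals are closed, so coverage is upper semicontinuous in $Q$, and each $\mathcal H_j$ is closed. These sets cover the complete metric space $\mathcal H$. By Baire's theorem, the union $\mathcal O$ of their interiors is open and dense. Since $\mathcal H_G$ is dense, $\mathcal O\cap\mathcal H_G$ is open and dense in $\mathcal H_G$.

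Let $P\in\mathcal O\cap\mathcal H_G$. The proof of (A3) uses coverage only at the distributions $P_{n,H}$, all of which lie within total variation distance $Kr_n$ of $P$. For large $n$ they therefore belong to a single $\mathcal H_j$. Hence (A3) holds at $P$ with $\alpha'$ in place of $\alpha$. ∎

### A.6 Proof of Theorem 3

Honesty follows from Lemma A3. For the length, it suffices by symmetry to treat the lower endpoint. By Lemma A3 and (A2), we need to bound the expectation of
$$
M=\frac\eta{\hat b}+\frac1n\sum_i\ell_{G_{X_i}}\big(e_i/\hat b,\,c_i(\hat b)\big).
$$

Choose $b^*$ within $\sqrt\eta$ of attaining $\omega^-(\eta)$, and set $b=b^*\wedge\sqrt\eta$. Since $\Psi$ is nonincreasing,
$$
\eta/b+\mathbb E\,\Psi_{G_X}(e(X)/b)\le\omega^-(\eta)+2\sqrt\eta. \tag{A5}
$$
Choose $t$ from Assumption 3 with $\epsilon=\delta^2$, small enough that the variance bound holds on $\{e(x)\le t\}$. By Lemma A1(b),
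$$
\mathbb E\,w(e(X)/b)\le\frac4{\underline\sigma^2}\,\mathbb E\,\Psi_{G_X}(e(X)/b)+\frac{\sqrt\eta}t. \tag{A6}
$$

Let $B$ be the pilot event that $d(\hat G_x,G_x)\le\delta^2$ whenever $e(x)\le t$. On $B$, Lemma A1(c) shows that for every threshold $b'\le\sqrt\eta$, and every $c$ allowed in Step 1 of Algorithm 2,
$$
\big|\ell_{\hat G_{X_i}}(e_i/b',c)-\ell_{G_{X_i}}(e_i/b',c)\big|\le\delta\,w(e_i/b')+\frac{\sqrt\eta}{\delta t}.
$$
Use this at $\hat b$ and at $b$, together with $\hat M(\hat b)\le\hat M(b)$ and the second claim of Lemma A1(c). On $B$ we obtain
$$
M\le\frac\eta b+\frac1n\sum_i\big\{\Psi_{G_{X_i}}(e_i/b)+3\delta\,w(e_i/b)\big\}+\frac{2\sqrt\eta}{\delta t}.
$$
By (A5) and (A6), $\mathbb E[M\mathbf 1_B]\le(1+12\delta/\underline\sigma^2)\,\omega^-(\eta)+O(\sqrt\eta)$.

Off $B$, Lemma A1(c) with $d\le1$, followed by Lemma A1(b), gives
$$
M\le(1+\delta^{-2})\hat M(\hat b)\le(1+\delta^{-2})\Big\{\frac\eta b+\frac2n\sum_iw(e_i/b)\Big\}.
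$$
The right side is independent of the pilot and has expectation $O(\omega^-(\eta))$. Since $\mathbb P[B^c]\to0$, we have $\mathbb E[M\mathbf 1_{B^c}]=o(\omega^-(\eta))$. This proves the length bound. The last claim follows from Theorem 2. ∎

### A.7 Proof of Proposition 3

Write $\hat e_i=\hat e(X_i)$. The event that $|e_i/\hat e_i-1|\le\tau_n$ for all $i$ depends only on the covariates and the pilot. Conditionally on these, and on that event,
$$
\mathbb E\exp(b\zeta_i)=\exp(bc_i)\{1+b(e_i/\hat e_i)(\mu_i-c_i)\}\le\exp\{b(\mu_i+\tau_n)\},
$$
$$
\mu_i-\mathbb E\zeta_i\le\tau_n+(1+\tau_n)\,\ell_{G_{X_i}}(\hat e_i/b,c_i).
$$
The proof of Lemma A3 then gives the coverage claim. Its length bound is multiplied by at most $1+\tau_n$ and increased by at most $2\tau_n$.

In the proof of Theorem 3, compare $\hat b$ with $b/(1+\tau_n)$ instead of $b$. Since $(1+\tau_n)\hat e_i\ge e_i$, and $\Psi$ and $w$ are nonincreasing, the same bounds hold up to factors of $1+\tau_n$. The complementary event adds at most $p_n$ to the expected length. ∎
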